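# Computational Limits of Sample Variance Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an optimal hypothesis has zero variance, sample variance penalization improves the excess risk of empirical risk minimization from order $1/\sqrt n$ to nearly $1/n$. We show that an efficient learner may be unable to retain any of this gain. For an explicit class of linear losses in $K$ dimensions, empirical risk minimization takes linear time and has excess risk at most $\sqrt{(\ln K)/(2n)}$, while sample variance penalization achieves $n^{-1+\gamma}$ for arbitrarily small $\gamma$. If one-way functions exist, every polynomial-time learner incurs $(1-\alpha)\sqrt{(\ln K)/(2n)}$, where $\alpha$ can also be made arbitrarily small. The assumption is necessary for efficiently generated distributions, and in an oracle model the bound is unconditional. For convex losses we determine the exact additive error to which the penalized objective can be minimized in polynomial time. Finally, we apply the method to off-policy learning.

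## 1 Introduction

Empirical risk minimization (ERM) ranks hypotheses by their average loss and ignores how reliable each average is. Maurer and Pontil [16] proposed to add a multiple of the empirical standard deviation, and showed that this can improve the rate of convergence. We ask how much of the improvement is available to a learner who can afford to run ERM, but cannot search the hypothesis space exhaustively.

We first recall their guarantee. Let $\mathcal F$ be a class of loss functions $f:\mathcal X\to[0,1]$ and let $\mathbf X\sim\mu^n$. Write $P(f,\mu)$ and $V(f,\mu)$ for the mean and variance of $f$, and $P_n(f,\mathbf X)$ and $V_n(f,\mathbf X)$ for their usual unbiased estimates. *Sample variance penalization* (SVP) selects
$$SVP_\lambda(\mathbf X)=\arg\min_{f\in\mathcal F}\;P_n(f,\mathbf X)+\lambda\sqrt{\frac{V_n(f,\mathbf X)}{n}}.$$

**Theorem 1** ([16, Theorem 15], for finite classes). *Let $n\ge16$, $\delta\in(0,1)$ and $L=\ln(30|\mathcal F|/\delta)$. There is $\lambda=\lambda(\mathcal F,n,\delta)$ such that for every $\mu$ and every $f^*\in\mathcal F$, with probability at least $1-\delta$,*
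$$P(SVP_\lambda(\mathbf X),\mu)-P(f^*,\mu)\le\sqrt{\frac{32V(f^*,\mu)L}{n}}+\frac{22L}{n-1}.$$

Call $\mu$ *favourable* if some risk minimizer in $\mathcal F$ has zero variance. For such distributions only the second term remains, whereas ERM may still have excess risk of order $1/\sqrt n$.

The penalized objective need not be convex when the empirical risk is, and efficient implementation is the first problem left open in [16]. Duchi and Namkoong [6] gave a convex surrogate with comparable guarantees for convex losses on a convex parameter set. Foster and Syrgkanis [7] and Xu and Zeevi [21] refined the statistical bounds for general classes, using estimators which minimize a penalized objective over the class. In off-policy learning, where SVP was introduced by Swaminathan and Joachims [19], Wang, Krishnamurthy and Slivkins [20] obtained a reduction to ERM at the price of a weaker bound. These results leave open whether Theorem 1 can be matched efficiently, by some algorithm, whenever ERM is efficient.

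### 1.1 Main results

We answer this question in the negative. Let $\mathcal X=[0,1]^K$, with $K$ a power of two, and index the coordinates by strings of $\log_2K$ bits. For a nonempty set $S$ of coordinates put
$$f_S(x)=\frac1{|S|}\sum_{a\in S}x_a.$$
Let $\mathcal F_{K,d}$ consist of all $f_S$ for which $S$ is a singleton or is the set accepted by a Boolean circuit with at most $d$ binary gates. These are the losses of simple randomized policies over $K$ actions. The singletons alone form the class used in the experiment of [16].

We allow a learner $A$ to be randomized and to return any probability vector $w$, whose loss is $\langle w,x\rangle$. Its expected excess risk is
$$\mathcal E(A,\mu)=\mathbb E\,P(A(\mathbf X),\mu)-\min_{f\in\mathcal F}P(f,\mu).$$
In asymptotic statements $n$ runs through the powers of two.

**Theorem 2.** *Fix an integer $C\ge5$ and $\gamma\in(0,1/2)$. Let $K=n^C$ and $\mathcal F=\mathcal F_{K,n^\gamma}$.*

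*(i) ERM can be computed with $O(nK)$ operations, and for every $\mu$*
$$\mathcal E(ERM,\mu)\le\sqrt{\frac{\ln K}{2n}}.$$

*(ii) For suitable $\lambda$ we have $\mathcal E(SVP_\lambda,\mu)=O(n^{\gamma-1}\ln n)$, uniformly over favourable $\mu$.*

*(iii) If one-way functions exist, then for every polynomial-time learner $A$ there are favourable distributions $\mu_n$ on $\{0,1\}^K$ with*
$$\mathcal E(A,\mu_n)\ge\Big(1-\frac2{\sqrt C}-o(1)\Big)\sqrt{\frac{\ln K}{2n}}.\tag{1}$$

Thus, for large $C$, an efficient learner who is promised a favourable distribution cannot appreciably improve even the constant in the elementary bound for ERM. Weakened forms of Theorem 1 are excluded as well. An excess risk of $O((\ln|\mathcal F|)^bn^{-1/2-\eta})$ contradicts (1) as soon as $\gamma<\eta/b$.

For general-purpose reductions to ERM no assumption is needed. Suppose that $\mathcal F$ consists of the $K$ coordinates and a list $f_{S_1},\dots,f_{S_M}$. An *oracle learner* has unlimited computing power and accesses the list in two ways. It can look up $S_j$ for an index $j$ of its choice. It can also call, free of charge, an oracle which minimizes any real-weighted sum of losses over $\mathcal F$, breaking ties in favour of the first minimizing coordinate.

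**Theorem 3.** *Let $C\ge5$ be an integer, $K=n^C$ and $M=M(n)$. For every oracle learner which looks up $o(M)$ entries, there are lists and favourable distributions for which (1) holds.*

For $M=K$ the excess risk of SVP on these distributions is $O((\ln n)/n)$. To obtain any rate faster than that of ERM one must inspect a constant fraction of the class.

Our next result shows that the cryptographic assumption cannot be avoided if the hard distributions are to be efficiently generated, as ours are.

**Theorem 4.** *Let $\mathcal F_n$ be classes of $[0,1]$-valued functions on bit strings, with $\ln|\mathcal F_n|$ polynomially bounded, for which ERM takes time polynomial in $n$ and the length of the sample. Let $\theta$ and $r$ be uniform bit strings of polynomial length, let $g$ be computable in polynomial time, and let $\mu_\theta$ be the law of $g(\theta,r)$ given $\theta$. If one-way functions do not exist, then for every $c>0$ there is a polynomial-time learner $A$ such that, for infinitely many $n$,*
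$$\mathbb E_\theta\,\mathcal E(A,\mu_\theta)\le\inf_{A'}\mathbb E_\theta\,\mathcal E(A',\mu_\theta)+n^{-c}.$$
*The infimum is over all learners with values in $\mathcal F_n$, including SVP.*

Finally we consider the convex setting of [6], where the fast rate is attainable, and ask how accurately the SVP objective itself can be minimized. For any integer $n\ge2$ and $z\in\mathbb R^n$ put $\Phi(z)=P_n(z)+\lambda\sqrt{V_n(z)/n}$, and define
$$\Gamma=\frac1n\max_{k\in\{0,\dots,n\}}\Big(\lambda\sqrt{\frac{k(n-k)}{n-1}}-k\Big).$$

**Theorem 5.** *Let $W$ be compact and convex, and let $\ell=(\ell_1,\dots,\ell_n):W\to[0,1]^n$ have continuous convex components.*

*(i) If $(\hat w,\hat z)$ solves the convex program*
$$\min\{\Phi(z):\ w\in W,\ \ell_i(w)\le z_i\le1\text{ for all }i\}\tag{2}$$
*to within $\eta$, then $\Phi(\ell(\hat w))\le\min_W\Phi\circ\ell+\Gamma+\eta$.*

*(ii) For every fixed $n\ge2$ and $\lambda>1$, it is NP-hard to find $w\in W$ with $\Phi(\ell(w))<\min_W\Phi\circ\ell+\Gamma$. This holds for polytopes $W$ and piecewise linear losses.*

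We have $\Gamma=0$ for $\lambda\le1$, and $(\lambda-1)/n\le\Gamma\le\lambda^2/(4n)$ otherwise. Exact minimization therefore becomes hard precisely when $\lambda$ exceeds $1$. The error guaranteed by [6, Theorem 1] is $\lambda^2/(n-1)$.

Gaps between statistical and computational sample complexity were obtained from cryptographic assumptions in [5, 17, 18], and from worst-case assumptions in [1]. In those examples ERM is statistically adequate and hard to compute. Closer to our setting are the results of Blum [2] and of Hazan and Koren [11], which show that efficient batch learning, or an optimization oracle, need not make online learning efficient.

The use of pseudorandom functions to obstruct learning goes back to [9], and Theorem 4 adapts the connection between inversion and average-case learning in [3, 12]. The main new ingredient is the construction in Section 2, which conceals a hypothesis whose loss is exactly constant. We prove Theorems 2–4 in Section 3 and Theorem 5 in Section 4. In Section 5 we show that the loss of accuracy in [20] can be unavoidable.

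### 1.2 Notation

For $z\in\mathbb R^n$ we write
$$P_n(z)=\frac1n\sum_iz_i,\qquad V_n(z)=\frac1{n-1}\sum_i(z_i-P_n(z))^2.$$
For a binary vector $z$, the number of ones is $|z|$, and $z$ is *balanced* if exactly half of its entries are ones. For a probability vector $w$ we put $w(S)=\sum_{a\in S}w_a$.

If $K=mq$, with $m$ and $q$ powers of two, the leading $\log_2m$ bits divide the coordinates into $m$ groups of size $q$. A *transversal* is a set containing exactly one coordinate from each group.

Polynomial time means randomized time polynomial in $n$ on every input, unless another input size is specified. One-way functions have their standard meaning [8].

## 2 Hiding a hypothesis of zero variance

The example which separates SVP from ERM in [16] compares the constant $1/2$ with a Bernoulli variable of mean $1/2+\epsilon$. We assemble the constant from $n$ dependent fair coins and scatter these among many biased ones. The following lemma controls the effect of the dependence on any subset of the coins.

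**Lemma 6.** *Let $n$ be even and let $Y$ be uniform on the balanced vectors in $\{0,1\}^n$. For every set $J$ of $j$ indices and every $y\in\{0,1\}^J$,*
$$\Pr\{Y_J=y\}\le2^{-j}(n+1)^{j/n}.$$

**Proof.** Put $b_k=2^{-k}\binom{k}{\lfloor k/2\rfloor}$. Then $b_k=b_{k-1}$ for even $k$ and $b_k=kb_{k-1}/(k+1)$ for odd $k$, so $(k+1)b_k$ is nondecreasing. The vector $y$ has at most $2^{n-j}b_{n-j}$ balanced extensions. Hence
$$\Pr\{Y_J=y\}\le2^{-j}\frac{b_{n-j}}{b_n}\le2^{-j}\frac{n+1}{n-j+1}.$$
The logarithm of the last fraction is convex in $j$, vanishes at $j=0$ and equals $\ln(n+1)$ at $j=n$. It is therefore at most $(j/n)\ln(n+1)$. ∎

Now fix an integer $C\ge5$ and divide the $K=n^C$ coordinates into $n$ groups of size $q=n^{C-1}$. Put $c=\sqrt C-2>0$ and let
$$0<\epsilon\le\epsilon_n:=c\sqrt{\frac{\ln n}{2n}}=\Big(1-\frac2{\sqrt C}\Big)\sqrt{\frac{\ln K}{2n}}.$$
For a transversal $S$ define $\mu_S$ on $\{0,1\}^K$ as follows. The coordinates in $S$ form a uniformly random balanced vector. Independently, the other coordinates are i.i.d. Bernoulli variables with mean $1/2+\epsilon$.

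Under $\mu_S$ we have $f_S=1/2$ almost surely, and every probability vector $w$ has risk
$$\tfrac12+\epsilon\,(1-w(S)).\tag{3}$$
So $f_S$ is optimal and has zero variance. Nevertheless, a sample of size $n$ does not allow us to identify even one element of a random $S$.

**Theorem 7.** *Let $S$ be a uniformly random transversal and let $\mathbf X\sim\mu_S^n$. If $n\ge n_0(C)$, then the output $w$ of any learner satisfies*
$$\mathbb E\,w(S)\le2/\sqrt n.$$

**Proof.** We use the truncated second moment method, familiar from sparse detection problems (see e.g. [4]). By conditioning on the learner's randomness we may assume that it is deterministic.

Regard $\mathbf X$ as an $n\times K$ matrix with columns $Z_a\in\{0,1\}^n$. Let $\mathbb P_0$ be the law under which all entries are independent Bernoulli variables with mean $1/2+\epsilon$, and let $\mathbb E_0$ denote its expectation. For a column $z$ put $\Lambda(z)=2^{-n}/\mathbb P_0\{Z_a=z\}$. Then
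$$\ln\Lambda(z)=-\frac n2\ln(1-4\epsilon^2)+\Big(\frac n2-|z|\Big)\ln\frac{1+2\epsilon}{1-2\epsilon}.$$
Call $z$ *typical* if $|z|\ge n/2-\sqrt{n\ln n}$. For typical $z$,
$$\ln\Lambda(z)\le2n\epsilon_n^2+4\epsilon_n\sqrt{n\ln n}+o(1)=(c^2+2\sqrt2\,c)\ln n+o(1).$$
Since $c^2+2\sqrt2\,c<c^2+4c=C-4$, for large $n$ we have
$$\Lambda(z)\le n^{C-4}\quad\text{for all typical }z.\tag{4}$$

Let $\Omega_S$ be the event that all columns in $S$ are typical. Under $\mu_S^n$ each of these $n$ columns is uniform on $\{0,1\}^n$. By Hoeffding's inequality it is atypical with probability at most $n^{-2}$, so $\mu_S^n(\Omega_S)\ge1-1/n$. Define
$$R_S=\mathbf 1_{\Omega_S}\frac{d\mu_S^n}{d\mathbb P_0}.$$
This function depends only on the columns in $S$, and $\mathbb E_0R_S\le1$.

Let $J\subseteq S$. Applying Lemma 6 to each of the $n$ independent rows gives
$$\mu_S^n\{Z_J=z_J\}\le2^{-n|J|}(n+1)^{|J|}.$$
The conditional expectation $\mathbb E_0[R_S\mid Z_J]$ vanishes if a column in $J$ is atypical. Otherwise it is at most the likelihood ratio of $Z_J$, which is at most $(n+1)^{|J|}\prod_{a\in J}\Lambda(Z_a)$. In both cases (4) yields
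$$\mathbb E_0[R_S\mid Z_J]\le B^{|J|},\qquad B=(n+1)n^{C-4}.$$
For two transversals $S,S'$, the variables $R_S$ and $R_{S'}$ are independent under $\mathbb P_0$ given the columns in $S\cap S'$. Therefore
$$\mathbb E_0[R_SR_{S'}]\le B^{|S\cap S'|}\,\mathbb E_0R_{S'}\le B^{|S\cap S'|}.\tag{5}$$

Now put $H_a=\mathbb E_S[\mathbf 1\{a\in S\}R_S]$, a function of the sample alone. Changing measure on $\Omega_S$, and then using $\|w\|_2\le1$ and the Cauchy–Schwarz inequality, we get
$$\mathbb E\,w(S)\le\frac1n+\mathbb E_0\sum_aw_aH_a\le\frac1n+\Big(\mathbb E_0\sum_aH_a^2\Big)^{1/2}.\tag{6}$$
The overlap $U=|S\cap S'|$ of two independent uniform transversals is binomial with parameters $n$ and $1/q$. By (5),
$$\mathbb E_0\sum_aH_a^2=\mathbb E_{S,S'}\big[U\,\mathbb E_0[R_SR_{S'}]\big]\le\mathbb E[UB^U]=\frac{nB}{q}\Big(1+\frac{B-1}q\Big)^{n-1}\le\rho e^\rho,$$
where $\rho=nB/q=(n+1)/n^2$. For $n\ge16$ we have $\rho e^\rho\le2/n$, and substitution in (6) completes the proof. ∎

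## 3 Lower bounds for function classes of small cardinality

Theorem 7 applies to all learners. It is consistent with Theorem 1 because there are $q^n$ transversals, too many for that theorem to be informative. We now pass to a much smaller family, which helps SVP but does not help an efficient learner. We state the argument in a form which can be used again in Section 5.

Let $m$ and $q$ be polynomially bounded, efficiently computable functions of $n$. A *planted model* assigns to each transversal $S$ a distribution $D_S$ on data sets, which can be sampled from $S$ in polynomial time with total variation error $o(1)$. The model is *hiding* if
$$\sup_A\ \mathbb E\,w(S)=o(1),$$
where $S$ is uniform, the data have law $D_S$, and $w$ is the output of an arbitrary learner $A$.

**Lemma 8.** *Consider a hiding planted model.*

*(i) Suppose that one-way functions exist, and let $\gamma>0$. For every polynomial-time learner and all large $n$ there is a transversal $S$, accepted by a circuit with at most $n^\gamma$ gates, such that $\mathbb E_{D_S}w(S)=o(1)$.*

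*(ii) Suppose that a learner looks up at most $Q$ entries of a list of $M$ transversals and has no other information about the list. Then there is a list with an entry $S$ such that $\mathbb E_{D_S}w(S)\le Q/M+o(1)$.*

**Proof.** (i) By [9, 10], one-way functions yield a pseudorandom function family
$$h_s:\{0,1\}^\kappa\to\{0,1\}^\kappa,\qquad s\in\{0,1\}^\kappa.$$
That is, $h_s(u)$ is computable in time polynomial in $\kappa$, and no polynomial-time algorithm with oracle access distinguishes $h_s$, for uniform $s$, from a uniformly random function with nonnegligible advantage. In particular, for some constant $b$ and all large $\kappa$, each $h_s$ has a circuit with at most $\kappa^b$ gates.

Choose a rational $\beta\in(0,\gamma/b)$ and put $\kappa=\lceil n^\beta\rceil$. For large $n$ we have $\kappa\ge\log_2K$, and $\kappa$ determines $n$ because $n$ is a power of two. Given a function $h$, let $S(h)$ be the transversal whose element in group $j$ is specified by the first $\log_2q$ bits of $h(j)$, with $j$ padded by zeros. Then $S(h_s)$ is accepted by a circuit with $\kappa^b+O(\ln K)\le n^\gamma$ gates.

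Consider the following test. It queries its oracle $h$ to obtain $S=S(h)$, samples data from $D_S$, runs the learner, and accepts with probability $w(S)$, up to an error $o(1)$. Its running time is polynomial in $n$, hence in $\kappa$. If $h$ is uniformly random, then $S$ is uniform and the test accepts with probability $o(1)$. By pseudorandomness,
$$\mathbb E_s\,\mathbb E_{D_{S(h_s)}}w(S(h_s))=o(1).\tag{7}$$
Choose a key for which the inner expectation is at most its average.

(ii) Draw $S,S_1,\dots,S_M$ independently and uniformly, draw an independent uniform index $I$, and generate the data from $D_S$. First run the learner with the list $S_1,\dots,S_M$. This list is independent of $S$ and the data, so $\mathbb E\,w(S)=o(1)$. Since $I$ is independent of the run, entry $I$ is looked up with probability at most $Q/M$.

Now replace entry $I$ by $S$, keeping the data and the learner's randomness. The run changes only if entry $I$ was looked up. With the new list we therefore have $\mathbb E\,w(S)\le Q/M+o(1)$, and some realization of the list and the index satisfies the same bound. ∎

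The distributions $D_S=\mu_S^n$ of Section 2 form a planted model if we take for $\epsilon$ an efficiently computed multiple of $1/n$ in $[\epsilon_n-2/n,\epsilon_n]$. The biased coins can then be sampled exactly, and balanced vectors can be sampled by rejection with exponentially small error. By Theorem 7 the model is hiding.

**Proof of Theorem 2.** (i) A linear function on the simplex is minimized at a vertex, and all vertices belong to $\mathcal F$. So ERM only has to find a column with the smallest sum. If $a^*$ is an optimal coordinate, the excess risk is at most
$$\max_a\big(\mathbb Ex_a-P_n(Z_a)\big)+\big(P_n(Z_{a^*})-\mathbb Ex_{a^*}\big).$$
The second term has mean zero. The first is a maximum of $K$ centered sub-Gaussian variables with variance proxy $1/(4n)$, so its mean is at most $\sqrt{(\ln K)/(2n)}$.

(ii) Counting circuits gives $\ln|\mathcal F|=O(n^\gamma\ln n)$. Apply Theorem 1 with $\delta=1/n$, and bound the excess risk by $1$ on the exceptional event.

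(iii) Take $\mu_n=\mu_S$, with $S$ given by Lemma 8 (i). Then $f_S\in\mathcal F$, so $\mu_n$ is favourable. By (3),
$$\mathcal E(A,\mu_n)=\epsilon\,(1-\mathbb E\,w(S))=(1-o(1))\,\epsilon_n.\qquad∎$$

**Proof of Theorem 3.** A weighted sum of losses is linear in $w$, whatever the signs of the weights. The oracle therefore always returns a coordinate, and its answers do not depend on the list. Apply Lemma 8 (ii) and then (3). ∎

The dimension has to grow like a power of $n$ in these results. Over the whole simplex SVP is a convex program, and the covering number version of Theorem 1 in [16] gives excess risk $O(K(\ln n)/n)$ on favourable distributions. This is $o(1/\sqrt n)$ when $K=o(\sqrt n/\ln n)$.

By (7), the bound (1) also holds on average over an efficiently generated family of distributions. We now show that any separation of this kind implies the existence of one-way functions.

**Proof of Theorem 4.** We use the following theorem of Impagliazzo and Luby [13]. Suppose that one-way functions do not exist. Let $G_n$ be a polynomial-time computable sequence of maps with uniform input $u$, and let $\eta$ be an inverse polynomial. Then there is a polynomial-time algorithm $I$ such that, for infinitely many $n$, the pairs $(I(G_n(u)),G_n(u))$ and $(u,G_n(u))$ are within total variation distance $\eta$. The restriction to powers of two is covered by the usual padding argument [8, Section 2.2.3].

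Apply this to
$$G_n(\theta,r_1,\dots,r_n)=(g(\theta,r_1),\dots,g(\theta,r_n))=\mathbf X.$$
Put $\bar\mu_{\mathbf X}=\mathbb E[\mu_\theta\mid\mathbf X]$. Every learner $A'$ satisfies
$$\mathbb E\,P(A'(\mathbf X),\mu_\theta)=\mathbb E\,P(A'(\mathbf X),\bar\mu_{\mathbf X})\ge\mathbb E\min_{f\in\mathcal F_n}P(f,\bar\mu_{\mathbf X}).\tag{8}$$
Let $\nu_{\mathbf X}$ be the law of $g(\theta',r)$, where $\theta'$ is the first component of $I(\mathbf X)$ and $r$ is fresh. For infinitely many $n$, the expected total variation distance between $\nu_{\mathbf X}$ and $\bar\mu_{\mathbf X}$ is at most $\eta$.

The learner $A$ generates $N$ independent points from $\nu_{\mathbf X}$ and runs ERM on them. As in the proof of Theorem 2 (i), its expected excess risk under $\nu_{\mathbf X}$ is at most $\sqrt{\ln|\mathcal F_n|/(2N)}$. Its expected risk therefore exceeds the right side of (8) by at most
$$\sqrt{\frac{\ln|\mathcal F_n|}{2N}}+2\eta.$$
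This is at most $n^{-c}$ for suitable polynomials $N$ and $1/\eta$. ∎

## 4 Sample variance penalization versus convex relaxation

The function $\Phi$ is convex. Its composition with convex losses can fail to be convex because $\Phi$ is not monotone: raising an unusually small loss can reduce the penalty by more than it increases the mean. The program (2) allows the minimizer to raise losses at will. This passage to a monotone envelope is known from mean-variance portfolio selection [15], and it is closely related to the surrogate of [6].

**Proof of Theorem 5.** A vector with $k$ entries equal to $-1$ and the others zero has $P_n=-k/n$ and $V_n=k(n-k)/(n(n-1))$. A convex function attains its maximum over a cube at a vertex, so
$$\max_{z\in[-1,0]^n}\Phi(z)=\Gamma.\tag{9}$$

(i) Being convex and positively homogeneous, $\Phi$ is subadditive. Since $\ell(\hat w)-\hat z\in[-1,0]^n$, equation (9) gives
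$$\Phi(\ell(\hat w))\le\Phi(\hat z)+\Gamma.$$
Every pair $(w,\ell(w))$ is feasible in (2), so $\Phi(\hat z)\le\min_W\Phi\circ\ell+\eta$.

(ii) Take a 3-CNF formula on $v$ variables, with three distinct variables in each clause. Represent a literal by $w_j$ or $-w_j$, with $+1$ meaning true. Let $W$ be the set of $w\in[-1,1]^v$ for which the three literals of every clause sum to at least $-1$. This polytope contains a neighbourhood of the origin, and the sign vectors in it are exactly the satisfying assignments. Define the convex function
$$u(w)=\max\{0,\ 1-2(v-\|w\|_1)\}\in[0,1].$$

Satisfying assignments have $u=1$. Conversely, if $w\in W$ and $u(w)>0$, then $\|w-\operatorname{sign}(w)\|_1<1/2$. Each clause sum at $\operatorname{sign}(w)$ is then an integer greater than $-3/2$, so $\operatorname{sign}(w)$ satisfies the formula.

Let $k$ attain the maximum defining $\Gamma$, which is positive because $\lambda>1$. Put $\ell_i=u$ for $i\le k$ and $\ell_i=1$ for $i>k$. Adding $1$ to all entries of a vector adds $1$ to $\Phi$, so by homogeneity
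$$\Phi(\ell(w))=1+(1-u(w))\,\Gamma.$$
If the formula is satisfiable, the minimum is $1$. Any $w$ with value below $1+\Gamma$ has $u(w)>0$ and yields a satisfying assignment. ∎

## 5 Application to off-policy learning

In off-policy learning only the loss of one action is recorded in each round. We consider the simplest case, with a single context and uniform logging. An observation is a pair $(a,y)$, where $a$ is uniform on $K$ actions and $y\in\{0,1\}$ is its loss. A policy is a probability vector $w$, and its risk is the mean of the importance-weighted loss $Kw_ay$.

Theorem 1, applied after division by $K$, bounds the excess risk of SVP over a policy class $\Pi$ by
$$\sqrt{\frac{32V^*L}{n}}+\frac{22KL}{n-1},\qquad L=\ln(30|\Pi|/\delta),\tag{10}$$
where $V^*$ is the variance of the weighted loss of an optimal policy. For a widely spread policy, $V^*$ is much smaller than $K$.

The method of [20] needs only one call to a cost-sensitive classification oracle, which here minimizes a linear function over $\Pi$. However, when $\Pi$ contains the individual actions, its guarantee has $K$ in place of $V^*$. We show that this cannot be avoided in general.

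**Theorem 9.** *Fix a rational $\gamma\in(0,1/2)$. Let $K$ run through the powers of two, let $n=K^2$, and let $\Pi$ consist of the uniform distributions on the sets defining $\mathcal F_{K,K^\gamma}$. If one-way functions exist, then for every polynomial-time learner $A$ there are distributions $\mu_n$ with*
$$\mathcal E(A,\mu_n)\ge\Big(\frac\gamma{30}-o(1)\Big)\sqrt{\frac{K\ln K}{n}},\qquad\mathcal E(SVP_\lambda,\mu_n)=O\Big(\frac{K^\gamma\ln K}{\sqrt n}\Big).$$
*The same holds unconditionally for oracle learners which make $o(M)$ lookups, with $\Pi$ consisting of the actions and a suitable list of $M$ policies, for any polynomially bounded $M$.*

**Proof.** Divide the actions into groups of size $q$, the power of two in $[K^\gamma,2K^\gamma)$. Put $c=\gamma/30$, and let $\epsilon$ be a multiple of $1/n$ which is at most $c\sqrt{K(\ln K)/n}$ and within $2/n$ of it. Given a transversal $S$, let the loss have mean $1/2$ on $S$ and $1/2+\epsilon$ elsewhere. This is a planted model, and the risk is again given by (3). The uniform policy on $S$ is optimal, and its weighted loss has second moment at most $K/|S|=q$.

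We show that the model is hiding. Put
$$\Lambda_a=\prod_{i:\,a_i=a}\big(1+2\epsilon(2y_i-1)\big)^{-1}.$$
The likelihood of $S$ is proportional to $\prod_{a\in S}\Lambda_a$. So the posterior probability that $a\in S$ is $\Lambda_a/\sum_{a'}\Lambda_{a'}$, where the sum runs over the group of $a$.

Given $S$, the variable $\ln\Lambda_a$ is a sum of $n$ i.i.d. terms, each nonzero with probability $1/K$. For $\epsilon\le1/4$ a term has absolute value at most $3\epsilon$, and hence variance at most $9\epsilon^2/K$. Its mean is at most $4\epsilon^2/K$ in absolute value, because both relative entropies between the two Bernoulli laws are at most $4\epsilon^2$. By Bernstein's inequality, with probability at least $1-2K^{-2}$,
$$|\ln\Lambda_a|\le\frac{4n\epsilon^2}{K}+6\epsilon\sqrt{\frac{n\ln K}{K}}+4\epsilon\ln K\le(4c^2+6c+4\epsilon)\ln K\le\frac\gamma4\ln K,$$
the last step holding for large $K$.

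With probability at least $1-2/K$ this holds for all $a$, and then every posterior probability is at most $K^{\gamma/2}/q\le K^{-\gamma/2}$. Thus every learner satisfies
$$\mathbb E\,w(S)\le K^{-\gamma/2}+2/K.$$

Both lower bounds now follow from Lemma 8 and (3), since the oracle again always returns an individual action. The upper bound follows from (10) with $\delta=1/n$, $V^*\le2K^\gamma$ and $L=O(K^\gamma\ln K)$. ∎

Up to logarithms, the two rates are $n^{-1/4}$ and $n^{-1/2+\gamma/2}$. In the oracle version $\ln|\Pi|=O(\ln K)$, so the lower bound matches the guarantee of [20] up to a constant factor.

## 6 Conclusion

Efficient ERM does not make the guarantee of sample variance penalization efficiently attainable. On an explicit class of linear losses, where SVP has excess risk close to $1/n$, no polynomial-time learner appreciably improves on ERM unless one-way functions fail to exist. For convex losses on a convex set the obstruction is much milder, and amounts to an additive error of exactly $\Gamma$ in the objective.

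Our examples use a dimension of at least $n^5$, and their zero-variance optimum is tied with optimal hypotheses of large variance. We have not determined the best efficient rate for smaller powers of $n$. We also do not know whether one-way functions suffice for the same separation when the optimum is required to be unique.
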